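# Derivative-free method with nearly linear cost for bound constrained monotone reaction-diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a derivative-free algorithm for bound constrained systems $Lx+G(x)=0$. Here $L$ is the Dirichlet Laplacian of a given weighted graph with $m$ edges. The term $G$ acts at each node through a bounded monotone mapping on a bounded box of $\mathbb R^d$, and these mappings can be evaluated separately. They need not be smooth or be gradients, and they are evaluated only at feasible points. For fixed $d$, in exact arithmetic and with high probability, the algorithm reaches accuracy $\varepsilon$ with a number of operations that is linear in $m$ up to logarithmic factors. The accuracy, the weights and the size of the data enter only through logarithms. Under a smallness condition, we obtain a similar bound for five-point discretizations with solution-dependent diffusivity.

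**Keywords:** Nonlinear equations, Derivative-free algorithm, Monotone mapping, Reaction-diffusion systems, Nearly linear complexity.

## 1 Introduction

We study the following problem, which has $d$ unknowns at each of $n$ nodes:

$$\text{Find } x=(x_1,\dots,x_n)\in\Omega \text{ such that } F(x)\equiv Lx+G(x)=0. \tag{1}$$

The set $\Omega$ is a product of boxes $\Omega_i=[l_i,u_i]\subset\mathbb R^d$, and $G(x)=(G_1(x_1),\dots,G_n(x_n))$. Each $G_i:\Omega_i\to\mathbb R^d$ is *monotone*, that is, $\langle G_i(\xi)-G_i(\xi'),\xi-\xi'\rangle\ge0$. The symmetric matrix $L$ comes from a connected simple graph on $\{0,\dots,n\}$ with $m$ edges and weights $w_e>0$:

$$\langle x,Lx\rangle=\sum_{e=\{i,i'\}}w_e\|x_i-x_{i'}\|^2,\qquad x_0=0 .$$

Such systems describe the steady states of $d$ species that diffuse on a mesh or a network and react locally.

To allow active bounds and discontinuous reactions, we call $x^*\in\Omega$ a *solution* if $y^*=-Lx^*$ satisfies

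$$\langle \xi-x_i^*,\,G_i(\xi)-y_i^*\rangle\ge0\quad\text{for all } i \text{ and all }\xi\in\Omega_i. \tag{2}$$

By monotonicity, (2) holds for every zero of $F$ in $\Omega$. It also holds for every solution of the variational inequality $\langle F(x^*),x-x^*\rangle\ge0$, $x\in\Omega$. Hence a solution exists whenever $G$ is continuous and $\Omega$ is bounded.

Batta, La Cruz and Noguera [1] adapted the spectral residual method [2] to bound constrained monotone equations and applied it to reaction-diffusion problems. They observed that the effort grows quickly under ill-conditioning, and left the design of a preconditioning strategy open. The known bounds for general monotone solvers also depend on a power of a condition number, even with acceleration [3]. For Douglas–Rachford splitting [4] on a planar grid, the bound is of order $n^{3/2}$ operations, up to logarithms.

Faster methods are known when there is more structure. Multigrid theory for obstacle problems relies on a convex energy [5,6]. Linear Laplacian systems can be solved in nearly linear time [7], and so can their symmetric block analogues [8]. The closest nonlinear results are those of Chen, Peng and Wang [9], who treat scalar unknowns with lower bounds in nearly linear time, and of Chen et al. [10], who minimize separable convex flow costs in almost linear time. Both concern convex minimization with scalar nonlinearities. For sums of low-dimensional convex functions, Dong et al. [11] need only a nearly linear number of local evaluations, but their running time has an additional polynomial factor.

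We show that, for fixed $d$, monotonicity and boundedness suffice for a nearly linear total cost. Let $\Theta$ bound the weights, their inverses, the boxes and the values of the $G_i$, and put $\lambda=\ln(dn\Theta/\varepsilon)$. With probability at least $1-\varepsilon$, our method finds a feasible point within $\varepsilon$ of the solution using

$$O(d^2\lambda^2)\ \text{ evaluations of each }G_i\qquad\text{and}\qquad O(d^5\,m\,\lambda^2\log^{10}n)\ \text{ operations.}$$

For fixed $d$, this is the cost of reading $L$, up to logarithmic factors. To our knowledge, no such bound was known for $d\ge2$, even on a uniform planar grid.

The method rests on two ideas. The first is to replace each $G_i$ by an affine model that changes only logarithmically often. The model need not approximate $G_i$. It preserves inequality (2) *on average over time*, whatever the other nodes do. The second is a proximal iteration with several time scales, which uses only this average and whose linear systems can be updated at polylogarithmic cost.

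Several tools are borrowed. The local models combine Fitzpatrick's linearization of the monotonicity inequality [12] with shallow ellipsoid cuts [13]. Updating only what has changed goes back to Karmarkar [14], and related lazy tree structures appear in [15,16]. The proximal terms use a hierarchical basis [17], a low-stretch tree [18], and sampling by stretch as in [19].

Section 2 describes and analyzes the method. Section 3 applies it to problems with nonlinear diffusion, and Section 4 contains final comments.

We write $\|\cdot\|$ for the Euclidean norm, $\|c\|_B^2=\langle c,Bc\rangle$, and $P_\Omega$ for the projection onto $\Omega$. Matrices of order $n$ act on $(\mathbb R^d)^n$ species by species. We count exact real operations, including square roots and random draws. Eigenvalue problems of order $O(d)$ are solved exactly and charged $O(d^3)$ operations. This includes minimizing a quadratic over an ellipsoid [20].

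## 2 Description of the method and its convergence

**Assumption 1.** *The mappings $G_i$ are monotone, $n\ge2$, and a point $x^*\in\Omega$ satisfying (2) exists. A number $\Theta\ge2$ is known such that $\Theta^{-1}\le w_e\le\Theta$ for all edges, and $\|\xi\|\le\Theta$ and $\|G_i(\xi)\|\le\Theta$ for all $\xi\in\Omega_i$.*

Given $\varepsilon\in(0,1)$, set

$$H=2n\Theta^2,\qquad \eta=\frac{\varepsilon^2}{8n^3\Theta},\qquad \sigma=\frac{\eta}{3dH},\qquad p=2d+1,\qquad\theta=\frac1{2p}.$$

Note that $\|y_i^*\|\le H$.

**The proximal terms.** By [18], one can compute in $O(m\log^2n)$ operations a spanning tree $\mathcal T$ with total stretch

$$\tau=\sum_e w_e\sum_{e'\in\,\mathrm{path}(e)}w_{e'}^{-1}=O(m\log^3n),$$

where $\mathrm{path}(e)$ joins the ends of $e$ in $\mathcal T$. Let $L_{\mathcal T}$ be the Laplacian of the tree, and put $k=\lceil\log_2\tau\rceil+2=O(\log n)$.

Delete node $0$ from $\mathcal T$. In each remaining component, choose a node $v$ whose removal leaves pieces of at most half the size. Call that component $I_v$, delete $v$, and continue recursively. Number the nodes so that every $I_v$ is an interval.

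Let $\phi_v\in\mathbb R^n$ be supported in $I_v$, with $(L_{\mathcal T}\phi_v)_i=0$ for $i\in I_v\setminus\{v\}$ and $\|\phi_v\|_{L_{\mathcal T}}=1$. Elimination on the tree computes it in $O(|I_v|)$ operations. Let $\Phi$ have columns $\phi_v$. We substitute $x=\Phi c$ and write

$$K=\Phi^TL\Phi=\sum_e f_ef_e^T,\qquad (f_e)_v=\sqrt{w_e}\,(\phi_v(i)-\phi_v(i'))\quad\text{for }e=\{i,i'\},$$

where $\phi_v(0)=0$.

For $0\le j\le k$, let $\Pi_j$ be the coordinate projection onto $V_j=\{v:K_{vv}\ge2^j\}$. For $j\ge1$, draw $\lceil C_0\tau k^2\lambda2^{-j}\rceil$ independent edges with probabilities $\|f_e\|^2/\tau$, where $C_0$ is a large absolute constant. Let $\tilde S_j$ be $2^jI$ plus the sample mean of $\tau f_ef_e^T/\|f_e\|^2$. With $\kappa=(1+1/k)^2/(1-1/k)$, define $Q_0=K$ and $Q_j=\kappa^j\Pi_j\tilde S_j\Pi_j$ for $j\ge1$. For $0\le j<k$, put

$$D_j=150k^22^j(\Pi_j-\Pi_{j+1}),\qquad R_j=D_j+Q_{j+1}-Q_j,\qquad h_j=\frac{2^{-j}}{800k^3}. \tag{3}$$

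The matrix $D=\sum_jD_j$ is diagonal, and $D=K+\sum_jR_j$ (see Proposition 1).

**The local models.** Write the points of $\mathbb R^{p+1}$ as $\zeta=(\omega,\xi,\psi,r)$, with $\omega,r\in\mathbb R$ and $\xi,\psi\in\mathbb R^d$. A pair $x,y\in\mathbb R^d$ defines the linear form

$$\ell_{x,y}(\zeta)=\omega\langle x,y\rangle-\langle x,\psi\rangle-\langle\xi,y\rangle+r .$$

When $\omega=1$,

$$\ell_{x,y}(\zeta)=\langle x-\xi,y-\psi\rangle+r-\langle\xi,\psi\rangle. \tag{4}$$

Each node keeps a *chart*, which is an invertible linear map $\zeta\mapsto(s_0(\zeta),s(\zeta))\in\mathbb R\times\mathbb R^p$. Initially $s_0=\eta\omega$ and $s=\eta(\xi,\psi,r)/(6H^2)$. The chart determines the cone

$$\mathcal K=\{\zeta\ne0:\ \|s(\zeta)\|\le\theta s_0(\zeta)\}.$$

Any linear form can be written as $\ell=\alpha s_0+\langle a,s\rangle$. It is nonnegative on $\mathcal K$ exactly when $\theta\|a\|\le\alpha$, and positive on $\mathcal K$ exactly when this inequality is strict. We use three procedures.

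*Cut*$(\ell)$. Put $\hat a=a/\|a\|$. Let $\Sigma$ be the symmetric matrix with eigenvalue $\frac{2p+1}{2p+2}$ on $\hat a$ and eigenvalue $\big(\frac{p^2-1/4}{p^2-1}\big)^{1/2}$ on $\hat a^\perp$. Replace $s$ by $\Sigma^{-1}\big(s-\frac{s_0}{2p+2}\hat a\big)$.

*Absorb*$(\ell)$. Put $\gamma=((1+\alpha)^2-\|a\|^2)^{1/2}$, and replace the chart by

$$s_0'=s_0+\ell,\qquad s'=\gamma s+\Big(s_0+\frac{\langle a,s\rangle}{1+\alpha+\gamma}\Big)a. \tag{5}$$

*Rebuild*, at node $i$. Repeat the following until case (c) occurs.

- (a) If one of the $4d$ components of $2H\omega\mathbf 1\pm\psi$, $\ \omega(u_i+\sigma\mathbf 1)-\xi$ and $\xi-\omega(l_i-\sigma\mathbf 1)$ fails to be positive on $\mathcal K$, apply Cut to that form.
- (b) Otherwise $\omega>0$ on $\mathcal K$, so $\mathcal E=\mathcal K\cap\{\omega=1\}$ is an ellipsoid. Minimize $r-\langle\xi,\psi\rangle$ over $\mathcal E$. If the minimum is at most zero, put $x=P_{\Omega_i}(\xi)$ at a minimizer, evaluate $y=G_i(x)$, and apply Cut$(\ell_{x,y}-\eta\omega)$.
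- (c) If the minimum is positive, choose an affine monotone *model* $Y_i:\mathbb R^d\to\mathbb R^d$ such that $\ell_{x,Y_i(x)}\ge0$ on $\mathcal K$ for every $x\in\mathbb R^d$ (see Proposition 2).

In case (c), let $\rho_i(x)$ be $2\theta^{-2}$ times the coefficient of $s_0$ in $\ell_{x,Y_i(x)}$. This is a nonnegative quadratic polynomial in $x$.

**The iteration.** A cycle of the method runs over an artificial time $t\in[0,1]$. Given the current models and the current *anchors* $a_0,\dots,a_{k-1}\in(\mathbb R^d)^n$, the state solves

$$Dc+\Phi^Ty=b\equiv\sum_jR_ja_j,\qquad x=\Phi c,\qquad y_i=Y_i(x_i). \tag{6}$$

The *reading* of node $i$ is the integral of $\rho_i(x_i(t))$ since its model was built. The bookkeeping in Proposition 5 keeps all readings at most $2$, and it *reports* a node only when its reading is at least $1$.

**Algorithm 1**

> **Require:** $L$, $\Omega$, $G_1,\dots,G_n$, $\Theta$, $\varepsilon$.
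>
> Construct $\Phi$ and the data (3), and set $\bar c\leftarrow0$.
>
> **repeat** $\lceil\log_4(m\Theta^3/\eta)\rceil$ **times**
>
> 1. Set every $a_j\leftarrow\bar c$. At every node, initialize the chart and call Rebuild.
> 2. Let $t$ run from $0$ to $1$, with $c(t),x(t),y(t)$ given by (6).
>    - When node $i$ is reported, apply Absorb to the integral of $\ell_{x_i(t),y_i(t)}$ since its model was built, and then call Rebuild.
>    - When $t$ is a positive multiple of $h_j$, set $a_j\leftarrow h_j^{-1}\int_{t-h_j}^t\Pi_jc$.
> 3. Set $\bar c\leftarrow\int_0^1c$.
>
> **return** $P_\Omega(\Phi\bar c)$.

**Remark 1.** (i) As a linear system in $c$, (6) has a matrix with positive definite symmetric part. It therefore has a unique solution. This solution is piecewise constant in $t$, so all the integrals are finite sums.

(ii) The states $x(t)$ may leave $\Omega$, but $G_i$ is evaluated only in $\Omega_i$.

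(iii) A different constant diffusivity for each species can be accommodated. If $\Delta$ is the diagonal matrix of these diffusivities, substitute $x_i=\Delta^{-1/2}\tilde x_i$ and multiply the equations by $\Delta^{-1/2}$. This preserves boxes and monotonicity.

We begin the analysis with the proximal terms.

**Proposition 1.** *Every node lies in at most $k$ of the intervals $I_v$. Moreover, $|V_j|\le\tau2^{-j}$, $R_j=\Pi_jR_j\Pi_j$, and $D=K+\sum_jR_j$. With probability at least $1-\varepsilon$,*

$$R_j\succeq0\ \text{ for all }j,\qquad \sum_jh_jR_j\preceq\tfrac12K. \tag{7}$$

*Proof.* The vectors $\phi_v$ are $L_{\mathcal T}$-orthonormal. For nested supports this follows from their definition, and disjoint supports are not joined by any edge of $\mathcal T$. Hence $K\succeq I$ and

$$\sum_e\|f_e\|^2=\operatorname{tr}K=\operatorname{tr}(LL_{\mathcal T}^{-1})=\tau .$$

It follows that $\tau\ge n$, $|V_j|\le\tau2^{-j}$, $\Pi_0=I$ and $\Pi_k=0$. The two identities now follow from (3).

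Component sizes halve at each stage, so a node lies in at most $1+\log_2n\le k$ intervals. Thus $f_e$ has at most $2k$ nonzero entries. The Cauchy–Schwarz inequality gives $K\preceq2k\operatorname{diag}K$, and therefore

$$\|z\|_K^2\le4k2^j\|z\|^2\quad\text{whenever }\Pi_{j+1}z=0. \tag{8}$$

We use the matrix Chernoff bound [21]. Suppose that independent positive semidefinite matrices of order $n$ have norm at most $\nu$, and that their sum has mean $I$. Then, for $0<\delta<1$, the sum is within $\delta$ of $I$ in norm, except with probability at most $2n\exp(-\delta^2/(3\nu))$.

Put $S_j=K+2^jI$, and apply the bound to $S_j^{-1/2}\tilde S_jS_j^{-1/2}$, splitting the deterministic term into small pieces. We may take $\nu=1/(C_0k^2\lambda)$ and $\delta=1/k$. With probability at least $1-\varepsilon$, this gives

$$(1-1/k)S_j\preceq\tilde S_j\preceq(1+1/k)S_j,\qquad 1\le j\le k .$$

Assume these inequalities. Let $z=(\Pi_j-\Pi_{j+1})c$. Young's inequality and (8) yield

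$$\|\Pi_jc\|_{S_j}^2\le(1+1/k)\|\Pi_{j+1}c\|_{S_{j+1}}^2+5k(1+k)2^j\|z\|^2 .$$

Multiply by $\kappa^j(1+1/k)$ and use $\kappa^k\le4e^2<30$. We obtain $Q_j\preceq Q_{j+1}+D_j$, that is, $R_j\succeq0$.

Finally, apply (8) to $c-\Pi_{j+1}c$. Since $K\succeq I$,

$$\|c\|_{Q_{j+1}}^2\le45\big(2\|c\|_K^2+(8k+2)2^j\|c\|^2\big)\le450k2^j\|c\|_K^2 .$$

Thus $R_j\preceq D_j+Q_{j+1}\preceq400k^22^jK$, which proves (7). $\square$

The next result shows that when Rebuild finds no cut, an affine model exists.

**Proposition 2.** *Suppose that $r>\langle\xi,\psi\rangle$ on a compact solid ellipsoid $\mathcal E\subset\{\omega=1\}$. Then there is an affine monotone mapping $Y$ such that $\ell_{x,Y(x)}\ge0$ on $\mathcal E$ for all $x\in\mathbb R^d$. It can be computed in $O(d^3)$ operations.*

*Proof.* Put $z=(\xi,\psi)$ and $q(z)=\langle\xi,\psi\rangle$. Write $\mathcal E=\{E(z,r)\le1\}$, where $E\ge0$ is a strictly convex quadratic. Let $2\nu>0$ be the minimum of $r-q(z)$ on $\mathcal E$.

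The S-lemma [22] says that a quadratic which is nonnegative on $\mathcal E$ is everywhere at least $\mu(1-E)$, for some $\mu\ge0$. Applying it to $r-q(z)-2\nu$ gives

$$f(z,r)\equiv r-q(z)+(\mu+\nu)(E(z,r)-1)\ge\nu(E(z,r)+1)\quad\text{for all }(z,r).$$

Hence $f$ is a positive, strictly convex quadratic. We can therefore write

$$\min_rf(z,r)=\|z-z_0\|_B^2+f_0,\qquad B\succ0,\quad f_0>0 .$$

The function $f+q$ is convex, so its minimum over $r$ is convex as well. Also, $f\le r-q$ on $\mathcal E$. These two facts give

$$q\ge-\|\cdot\|_B^2\ \text{ on }\mathbb R^{2d},\qquad r-q(z)\ge\|z-z_0\|_B^2\ \text{ on }\mathcal E. \tag{9}$$

Diagonalize $q$ and $B$ simultaneously. This splits $\mathbb R^{2d}$ into subspaces $\mathcal P$ and $\mathcal N$ of dimension $d$ that are orthogonal for both forms, with $q$ positive definite on $\mathcal P$ and negative definite on $\mathcal N$. Since $q(0,\psi)=0$, the set $z_0+\mathcal P$ is the graph of an affine mapping $Y$. This mapping is monotone because $q\ge0$ on $\mathcal P$.

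Let $z'=(x,Y(x))$ and $(z,r)\in\mathcal E$, and let $z_{\mathcal N}$ be the component of $z-z_0$ in $\mathcal N$. By (9),

$$q(z'-z)\ge q(z_{\mathcal N})\ge-\|z_{\mathcal N}\|_B^2\ge-\|z-z_0\|_B^2\ge q(z)-r .$$

In view of (4), this is the required inequality. The number $\mu$ is the multiplier of the minimization over $\mathcal E$, and the rest of the construction needs one symmetric definite eigenvalue problem. $\square$

The following proposition is the central estimate. Within a cycle, define

$$\Gamma_i(t)=\int_0^t\langle x_i-x_i^*,\,y_i-y_i^*\rangle .$$

The proof does not use (6), so it applies to any piecewise constant input $x_i(\cdot)$.

**Proposition 3.** *Let Assumption 1 hold, and consider any initial part of a cycle.*

*1) The procedures Cut and Absorb are well defined, and $\Gamma_i(t)\ge-3\eta$.*

*2) If $\Gamma_i(t)\le\Gamma$ throughout, with $\Gamma\ge0$, then node $i$ calls these procedures $O\big(d^2\ln(dH(1+\Gamma)/\eta)\big)$ times.*

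*Proof.* Let $Z$ be the closed ball of radius $\varrho=\eta/(6dH^2)$ about

$$\zeta^*=(1,\ x_i^*,\ y_i^*,\ \langle x_i^*,y_i^*\rangle+2\eta).$$

We show that every chart satisfies

$$\|s\|\le s_0\quad\text{on }Z, \tag{10}$$

and that every call multiplies the absolute determinant of the chart by at least $\exp(1/(32p))$. Initially (10) holds, because $\omega\ge\frac12$ and $\|(\xi,\psi,r)\|\le3H^2$ on $Z$. Since charts are invertible and $0\notin Z$, (10) implies $s_0>0$ on $Z$.

*Every form passed to Cut is nonnegative on $Z$.* It suffices to compare its value at $\zeta^*$ with $\varrho$ times its norm.

- The components of $2H\omega\mathbf 1\pm\psi$ have value at least $H$ and norm at most $2H+1$.
- The other forms in case (a) have value at least $\sigma=2H\varrho$ and norm at most $2H$.
- The form in case (b) has value at least $\eta$, by (2) and (4), and norm at most $3H^2$.

*Every such form fails to be positive on $\mathcal K$.* In case (a) this is the test itself. In case (b), the minimizer satisfies $\|x-\xi\|_\infty\le\sigma$ and $\|y-\psi\|_\infty\le3H$. By (4), $\ell_{x,y}\le3dH\sigma=\eta$ at that point.

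*The effect of Cut.* We have just shown that $\alpha\le\theta\|a\|$. The form is nonzero and nonnegative on $Z$, so $a\neq0$. On $Z$, the vector $u=s/s_0$ therefore satisfies $\|u\|\le1$ and $\beta\equiv\langle\hat a,u\rangle\ge-\theta$. Hence

$$\Big\|\Sigma^{-1}\Big(u-\frac{\hat a}{2p+2}\Big)\Big\|^2\le\Big(\frac{(2p+2)\beta-1}{2p+1}\Big)^2+\frac{p^2-1}{p^2-1/4}(1-\beta^2).$$

The right side is convex in $\beta$ and equals $1$ at $\beta=-\theta$ and at $\beta=1$. Thus (10) is preserved. The determinant is divided by

$$\det\Sigma=\Big(1-\frac1{2p+2}\Big)\Big(1+\frac3{4(p^2-1)}\Big)^{(p-1)/2}\le\exp\Big(-\frac1{8(p+1)}\Big).$$

*The effect of Absorb.* At any time, let $\ell=\alpha s_0+\langle a,s\rangle$ be the integral of $\ell_{x_i,y_i}$ since the model was built. It is nonnegative on $\mathcal K$, so $\|a\|\le\alpha/\theta$. The reading equals $2\alpha/\theta^2$, so $\alpha\le\theta^2$. Consequently,

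$$\gamma^2\ge1+2\alpha-\alpha^2/\theta^2\ge1+\alpha .$$

The map (5) is $\gamma$ times a Lorentz boost. It has determinant $\gamma^{p+1}$ and satisfies

$$s_0'^2-\|s'\|^2=\gamma^2(s_0^2-\|s\|^2).$$

Moreover, $s_0+\ell>0$ on $Z$, because $\|a\|<1+\alpha$. Thus (10) is preserved. When Absorb is actually called, $\alpha\ge\theta^2/2$, and so

$$\gamma^{p+1}\ge\exp\big((p+1)\theta^2/8\big)\ge\exp(1/(32p)).$$

*Conclusion.* Cut leaves $s_0$ unchanged. By (4), at every time $t$,

$$0<(s_0+\ell)(\zeta^*)=\eta+2\eta t+\Gamma_i(t).$$

This proves 1). Under the hypothesis of 2), it also shows that every chart has $s_0(\zeta^*)\le3+\Gamma$.

Apply (10) at $\zeta^*+\zeta$ and $\zeta^*-\zeta$, where $\|\zeta\|=\varrho$. It follows that the chart has operator norm at most $\sqrt2(3+\Gamma)/\varrho$. Its initial absolute determinant is at least $\varrho^{p+1}$. The number of calls is therefore at most $32p(p+1)\ln\big(\sqrt2(3+\Gamma)/\varrho^2\big)$. $\square$

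The lower bounds on the $\Gamma_i$ make each cycle contract. They also provide the upper bound needed in part 2).

**Proposition 4.** *Let Assumption 1 and (7) hold. Consider a cycle that starts from $\bar c$, and put $E_0=\|\Phi\bar c-x^*\|_L^2$. At every time $t$ reached by the cycle,*

$$\int_0^t\|x-x^*\|_L^2\le\tfrac14E_0+3n\eta,\qquad \Gamma_i(t)\le\tfrac14E_0+3n\eta .$$

*Proof.* Let $c^*=\Phi^{-1}x^*$, so that $Kc^*+\Phi^Ty^*=0$. By Proposition 1, equation (6) reads

$$Kc+\Phi^Ty=\sum_jR_j(a_j-c).$$

Subtract the two equations and take the inner product with $c-c^*$. Since $R_j\succeq0$,

$$\|x-x^*\|_L^2+\langle x-x^*,y-y^*\rangle\le\tfrac12\sum_j\big(\|a_j-c^*\|_{R_j}^2-\|c-c^*\|_{R_j}^2\big).$$

Each value of $a_j$ is used for a time of at most $h_j$. Apart from the first, it agrees on $V_j$ with the mean of $c$ over the preceding period. Jensen's inequality therefore gives

$$\int_0^t\|a_j-c^*\|_{R_j}^2\le h_j\|\bar c-c^*\|_{R_j}^2+\int_0^t\|c-c^*\|_{R_j}^2 .$$

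Together with (7), this yields

$$\int_0^t\|x-x^*\|_L^2+\sum_i\Gamma_i(t)\le\tfrac14E_0 .$$

Both claims follow from $\Gamma_i(t)\ge-3\eta$. $\square$

A change in one model generally moves the whole solution of (6). The next proposition shows that this solution never has to be written out.

**Proposition 5.** *A cycle can be carried out so that all readings stay at most $2$ and every reported node has reading at least $1$. Any initial part with $U$ reports costs*

$$O\big(d^3k^5(n+U)+d^3mk^{10}\lambda\big)$$

*operations, apart from the work on the charts.*

*Proof.* Bisect $\{1,\dots,n\}$ recursively into intervals, which we call *blocks*. A path in the resulting binary tree has at most $k$ blocks.

The variable $c_v$ is *owned* by the smallest block containing $I_v$. A block owns at most $k$ variables, because their intervals have a common node. The variable $c_v$ is *external* to a block $J$ if $I_v$ meets $J$ without being contained in it. In that case $I_v$ contains an endpoint of $J$, so $J$ has at most $2k$ external variables. Let $z_J$ be the vector formed by the constant $1$ and these variables.

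Consider the equations of (6) indexed by the $v$ with $I_v\subset J$. They involve only those $c_v$ and $z_J$, and their matrix has positive definite symmetric part. Hence they determine those $c_v$, and all $x_i,y_i$ with $i\in J$, as linear functions of $z_J$. At $J$ we store, as functions of $z_J$:

1. the sums $\sum_{i\in J}\phi_v(i)y_i$ for the external variables $c_v$;
2. the owned variables and the vectors $z_{J'}$ of the children, or $x_i$ if $J=\{i\}$;
3. the quadratic form $\sum_{i\in J}\rho_i(x_i)$.

A variable external to a child is either owned by $J$ or external to $J$. Thus one elimination of order $O(kd)$ computes these data from those of the children, in $O(k^3d^3)$ operations.

We also store $W_J=\int z_Jz_J^T$, taken over the times that $J$ has received from its parent but has not yet passed on. At the root $z_J=(1)$, so advancing time only increases one number.

To *flush* $J$, transform $W_J$ by the maps in item 2. Add the results to the matrices of the children and to the running integrals of the owned variables, and then set $W_J=0$. At a leaf, a flush updates the recorded moments of $x_i$ of order at most two. These moments determine the recorded reading and the form passed to Absorb. A flush costs $O(k^3d^3)$ operations.

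Before reading an integral or changing a model or an entry $b_v$, we flush the path from the root to the block concerned. After a change, we recompute items 1–3 upward along that path. The data of a block thus change only when nothing is pending at it or above it. Every integral is therefore transformed by the maps that were valid when it accumulated, and all integrals that we read are exact. Each such access costs $O(k^4d^3)$ operations.

The *load* of $J$ is the pending integral of item 3, which is computed from $W_J$. Before advancing time, we flush every block whose load is at least $1/k$, and report every node whose recorded reading is at least $1$, until none remains. Only blocks that have just been modified need testing. We then advance until the load of the root reaches $1/k$, an anchor is due, or $t=1$.

A true reading exceeds the recorded one by at most the sum of the loads on its path. It is therefore at most $1+k\cdot(1/k)=2$.

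The total integral of $\sum_i\rho_i$ is at most $2(n+U)$, and it passes through each depth of the tree at most once. Hence at most $2k^2(n+U)$ flushes are triggered by loads. These flushes, the reports, the initialization and a final flush of all blocks cost $O(d^3k^5(n+U))$ operations.

It remains to count the anchor updates. There are at most $800k^32^j$ updates of $a_j$, and each reads and changes at most $\tau2^{-j}$ entries. Over all $j$, these accesses cost $O(d^3\tau k^8)$ operations.

Each update also needs one product with $R_j$. The sampled part of $R_j$ has $O(\tau k^2\lambda2^{-j})$ rank-one terms, each given by a vector with at most $2k$ nonzero entries. The matrix $Q_0$ has $m$ such terms. All the products therefore cost $O(d\tau k^7\lambda+dmk^4)$ operations. Since $\tau=O(mk^3)$ and $k=O(\lambda)$, the result follows. $\square$

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $\lambda=\ln(dn\Theta/\varepsilon)$. With probability at least $1-\varepsilon$, Algorithm 1 has the following properties in the arithmetic model of Section 1.*

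*1) It returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$.*

*2) It evaluates each $G_i$ at $O(d^2\lambda^2)$ points of $\Omega_i$.*

*3) It performs $O(d^5m\lambda^2\log^{10}n)$ other operations.*

*Proof.* By Proposition 1, we may assume (7). The initial squared error is $\|x^*\|_L^2\le4m\Theta^3$.

Suppose that a cycle starts with $E_0\le4m\Theta^3+4n\eta$. Proposition 4 gives $\Gamma_i(t)\le m\Theta^3+1$. By Proposition 3, each node makes $O(d^2\lambda)$ calls to Cut and Absorb. Each call accounts for $O(d^3)$ operations and at most one evaluation. Thus $U=O(nd^2\lambda)$, and by Proposition 5 the cycle ends after $O(d^5mk^{10}\lambda)$ operations.

By Proposition 4 and Jensen's inequality, the squared error at the end of the cycle is at most $E_0/4+3n\eta$. By induction, after $r$ cycles it is at most $4^{1-r}m\Theta^3+4n\eta$. The algorithm performs $O(\lambda)$ cycles and ends with $\|\Phi\bar c-x^*\|_L^2\le8n\eta$.

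Each node is joined to node $0$ by a path with at most $n$ edges. The Cauchy–Schwarz inequality along these paths gives $\|z\|^2\le n^2\Theta\|z\|_L^2$. Hence

$$\|\Phi\bar c-x^*\|^2\le8n^3\Theta\eta=\varepsilon^2 .$$

Projection onto $\Omega$ does not increase this distance. The cost of constructing $\Phi$ and the samples is within the stated bound. $\square$

## 3 Application to steady state reaction-diffusion problems

Theorem 1 applies directly to diffusion coefficients that do not depend on the solution, and their contrast enters only through $\lambda$. We now consider the problem treated in [1], allowing $d$ species:

$$-\operatorname{div}\big(\delta(\cdot,\varphi)\nabla\varphi\big)+g(\cdot,\varphi)=s\ \text{ in }(0,1)^2,\qquad \varphi=0\ \text{ on the boundary}.$$

Here $\delta$ is scalar and $\varphi$ takes values in $\mathbb R^d$. On an $N\times N$ grid with $N\ge2$ and $h=1/(N+1)$, the five-point scheme of [1,23] is

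$$A(v)v+G(v)-s=0,\qquad v\in\Omega. \tag{11}$$

The matrix $A(v)$ is a weighted Laplacian. The weight of an edge is $h^{-2}$ times the value of $\delta$ at its right or upper end.

**Assumption 2.** *For a known $\Theta\ge2$, the following conditions hold at the grid points, on the boxes $\Omega_i$.*

*i) The function $\delta$ satisfies $\Theta^{-1}\le\delta_{\min}\le\delta\le\Theta$, also at the boundary, and is $\Lambda$-Lipschitz in $\varphi$.*

*ii) The function $g$ is continuous and strongly monotone in $\varphi$, with constant $C>0$. The boxes and the values of $g$ and $s$ are bounded by $\Theta$.*

*iii) System (11), or its variational inequality, has a solution $v^*$ whose difference quotients along grid edges have norm at most $\beta$.*

*iv) A number $\vartheta<1$ with $\Lambda^2\beta^2/(2C\delta_{\min})\le\vartheta$ is known.*

Condition iv) is the smallness condition used in [1,23].

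**Theorem 2.** *Let Assumption 2 hold, let $\varepsilon\in(0,1)$, and put $\lambda=\ln\frac{dN\Theta}{\varepsilon(1-\vartheta)}$. With probability at least $1-\varepsilon$, a point of $\Omega$ within $\varepsilon$ of $v^*$ can be computed with*

$$O\big((1-\vartheta)^{-1}d^5N^2\lambda^3\log^{10}N\big)$$

*operations and pointwise evaluations of $\delta$ and $g$.*

*Proof.* We use the lagged diffusivity iteration [23]. Given $v\in\Omega$, let $v^+$ solve the variational inequality for $A(v)\,\cdot+\,G(\cdot)-s$. Put $z=v-v^*$ and $z^+=v^+-v^*$, and let $\nabla_h$ denote the vector of difference quotients along the edges.

Add the variational inequalities for $v^+$ and $v^*$. Each node determines the weights of two edges, so

$$\delta_{\min}\|\nabla_hz^+\|^2+C\|z^+\|^2\le\big\langle(A(v^*)-A(v))v^*,z^+\big\rangle\le\sqrt2\,\Lambda\beta\,\|z\|\,\|\nabla_hz^+\| .$$

Young's inequality gives $\|z^+\|\le\sqrt\vartheta\,\|z\|$. Thus $r=O(\lambda/(1-\vartheta))$ exact steps reduce the error to $\varepsilon/2$.

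Compute each step by Theorem 1, with tolerance $\varepsilon(1-\vartheta)/(4r)$. Assumption 1 holds with a bound polynomial in $N$ and $\Theta$, and $m=O(N^2)$. The accumulated extra error is at most $\varepsilon/2$, and the total probability of failure is at most $\varepsilon$. $\square$

The diffusion operator need not be a Laplacian. It is enough that it be comparable to one, which allows nonlinear and nonsymmetric couplings.

**Theorem 3.** *Let $L$, $\Omega$ and $G$ satisfy Assumption 1, with $G$ continuous. Let $\mathcal A:\Omega\to(\mathbb R^d)^n$ be bounded by $\Theta$, and suppose that, for a known $\chi\ge1$ and all $x,x'\in\Omega$,*

$$\langle\mathcal A(x)-\mathcal A(x'),x-x'\rangle\ge\|x-x'\|_L^2,\qquad\|\mathcal A(x)-\mathcal A(x')\|_{L^{-1}}\le\chi\|x-x'\|_L .$$

*Let $\varepsilon\in(0,1)$ and $\lambda=\ln(dn\Theta\chi/\varepsilon)$. With probability at least $1-\varepsilon$, the solution of the variational inequality for $\mathcal A+G$ on $\Omega$ can be found to accuracy $\varepsilon$ with $O(\chi^2\lambda)$ evaluations of $\mathcal A$, $O(\chi^2d^2\lambda^3)$ evaluations of each $G_i$, and $O(\chi^2d^5m\lambda^3\log^{10}n)$ other operations.*

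*Proof.* We use the classical forward-backward step. Given $x\in\Omega$, let $x^+$ solve the variational inequality for $L(\cdot-x)+\chi^{-2}(\mathcal A(x)+G(\cdot))$. If $x^*$ is the desired solution, monotonicity of $G$ gives

$$\|x^+-x^*\|_L^2\le\big\|L(x-x^*)-\chi^{-2}(\mathcal A(x)-\mathcal A(x^*))\big\|_{L^{-1}}^2\le(1-\chi^{-2})\|x-x^*\|_L^2 .$$

Hence $O(\chi^2\lambda)$ steps suffice. The norms $\|\cdot\|$ and $\|\cdot\|_L$ differ by factors polynomial in $n\Theta$. We may therefore compute each step by Theorem 1, taking as tolerance a sufficiently large fixed power of $\varepsilon/(dn\Theta\chi)$. $\square$

## 4 Final remarks

For a fixed number of species, the cost of solving (1) is nearly linear in the size of the graph. Stiffness of the reaction, lack of smoothness, absence of a potential and active bounds do not change this. In the sense of operation counts, Theorem 2 answers the preconditioning question of [1] for problems satisfying Assumption 2.

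The method needs more information than the one in [1]. The matrix $L$ must be given, and the reaction must be available node by node. We have counted exact operations and have not analyzed rounding errors. The constants and the powers of the logarithms are large, and we make no claim about practical performance. Reducing them, and treating arbitrary monotone laws on the edges as well as at the nodes, are natural next problems.
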